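# The Price of Not Measuring Utility: Tight Bounds for Recommending from Clicks Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform sees what its users click, but rarely how much they value what it shows them. We ask: *how much utility is lost because utility is not measured, and can a larger slate make up for the loss?* We use the repeated logit model of Besbes, Kanoria and Kumar (2024), extended to infinitely many exchangeable niche types with an arbitrary distribution. The benchmark is the optimal platform with $K$ slots that knows this distribution and measures the user's exact base utility for every type it displays. With one slot, no click-based policy obtains a constant fraction of the benchmark's utility. With two or more slots a constant fraction is attainable, and the best fraction converges to exactly $1/2$ as $K$ grows. To close the gap entirely, $\Theta(K^2/\ln K)$ slots are necessary and sufficient. To match engagement as well in every period, $\Theta(K^2)$ slots are necessary and sufficient. Our policy knows neither the distribution nor the discount factor. The lower bounds for large $K$ hold even for a platform that knows both and obtains an exact rating of every item consumed. For large slates, the worst-case value of measurement therefore comes from the items that users do not choose.

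## 1. Introduction

Recommendation systems learn from engagement because engagement is what they can record. Besbes, Kanoria and Kumar (2024) show that this can be costly. In their model, the policy that maximizes clicks never tries niche content, although a few users would value it highly. They also show that a policy mixing popular and niche items recovers the lost utility at little cost in engagement.

Their guarantee concerns one niche type with a known two-point distribution. It holds in a limit where niche enthusiasts become rare and the platform becomes infinitely patient, so that learning is eventually free. They leave many niche types as an open direction.

With many types, the missing data has a real cost. A catalog has more niches than any user can try, so the search never finishes. A platform that measured utility would evaluate a whole slate at once and would never abandon a good discovery. A platform that sees one noisy click per period has neither advantage. This leads to our research questions.

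*How much better could a platform do if it measured utility? How many additional recommendations is that measurement worth?*

We compare a *click-only* platform with the best *measuring* platform, which has $K$ slots and learns the exact base utility of every type it shows. Our contributions are as follows.

(i) **An exact exchange rate between slots and measurement.**

  (a) **Slots can replace measurement.** We design a prior-free, click-only policy, CHASE. With $O(K^2/\ln K)$ slots it delivers at least as much expected utility as every measuring policy, in every period. With $O(K^2)$ slots it also delivers at least as much engagement (Theorem 1).

  (b) **Both rates are optimal.** The matching lower bounds apply even to a platform that knows the prior and surveys the user about every item consumed (Theorem 2).

(ii) **The price of not measuring, at equal slate size.** The ratio between the utilities of the two platforms is unbounded for $K=1$ and bounded by an absolute constant for $K\ge2$. Its worst-case value converges to $2$ as $K\to\infty$ (Theorem 3).

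(iii) **Types with different distributions.** For independent types with known priors, a constant number of slots matches every one-slot measuring policy on both objectives. For general $K$, $O(K^2/\varepsilon^2)$ slots give a $1-\varepsilon$ fraction of the utility (Theorem 4).

*Table 1. Worst-case performance against the best $K$-slot measuring platform.*

| Slots of the click-only platform | What it can guarantee |
|---|---|
| $K$, where $K=1$ | No constant fraction of the utility |
| $K$, where $K\ge2$ | A constant fraction, converging to $1/2$ |
| $\Theta(K^2/\ln K)$ | All of the utility |
| $\Theta(K^2)$ | All of the utility and engagement, in every period |

### 1.1. Related Literature

*Engagement and Utility.* Our model and questions come from Besbes et al. (2024). Kleinberg et al. (2022) trace the misalignment between engagement and utility to inconsistent preferences. Milli et al. (2021) study how to measure value. Hu et al. (2026) study which ratings to request, and Cruz et al. (2026) compare clicks with written reviews empirically. We bound what perfect measurement of the displayed items could add.

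*Selection from Noisy Comparisons.* A near-best item can be found with a linear number of noisy comparisons (Falahatgar et al. 2017), and linear sample complexity is also attainable for a stream of bandit arms (Assadi and Wang 2020, Jin et al. 2021). CHASE borrows two devices from this literature. Its duels use win-minus-loss counts, as in the Winner Stays algorithm of Chen and Frazier (2017). Its champion holds a budget and is replaced when the budget runs out, as in Assadi and Wang (2020).

These works bound an error probability or a cumulative regret. In our setting an error can be arbitrarily costly, and we compare expected utilities period by period with no additive loss. We therefore need a deterministic bound on the speed of the search together with a bound on the user's no-click probability at all times. Proposition 1 provides both. The obstacle behind our lower bounds, that a large slate still yields only one winner, was identified for best-item selection by Saha and Gopalan (2019).

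*Resources in Place of Information.* Theorem 1 follows the spirit of Bulow and Klemperer (1996), in which an extra bidder replaces knowledge of the prior. Bhaskara et al. (2023) and Guan (2026) let a bandit learner probe several arms and compare it with the best single arm, for bounded rewards. Our benchmark is an adaptive multi-slot policy with better feedback, and rewards are unbounded and never seen. Theorem 4(b) is related to adaptivity gaps in stochastic submodular maximization (Asadpour and Nazerzadeh 2016).

**Organization of the paper.** Section 2 sets up the model. Section 3 presents CHASE and the tight bounds, and Section 4 treats other priors. Section 5 discusses limitations and open questions. The proofs appear in the Appendix.

## 2. Model

There is a popular type $0$ and there are niche types $1,2,\dots$, each with an unlimited supply of items. A user has fixed base utilities $V=(V_0,V_1,\dots)$ drawn from a prior with $\mathbb E V_i^+<\infty$. As in Besbes et al. (2024), the popular type is at least as good as the outside option, that is, $V_0\ge0$. We write
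$$w_i=e^{V_i},\qquad M_n=\max\{w_0,w_1,\dots,w_n\}\ge1,$$
and call $w_i$ the *weight* of type $i$.

In each period $t=1,2,\dots$, a platform with $N$ slots shows at most $N$ items, several of which may share a type. An item of type $i$ has utility $V_i$ plus independent mean-zero Gumbel noise of unit scale. The outside option has base utility $0$ and noise of the same kind. The user takes the best alternative.

Let $Z_t$ be the total weight of the items shown in period $t$. By the standard logit formulas (Anderson et al. 1992, Chapter 2), a given item of type $i$ is chosen with probability $w_i/(1+Z_t)$, and expected utility is $\ln(1+Z_t)$. For a policy $\pi$ we therefore define
$$\mathsf{Util}_t(\pi)=\mathbb E\ln(1+Z_t),\qquad \mathsf{Eng}_t(\pi)=1-\mathbb E\frac1{1+Z_t}.$$
For a discount factor $\delta\in[0,1)$, let $\mathsf{Util}=(1-\delta)\sum_t\delta^{t-1}\mathsf{Util}_t$, and define $\mathsf{Eng}$ in the same way.

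Policies may randomize. They differ in what they observe.

- A **click-only** policy sees only the user's choices.
- A **survey** policy also learns $V_i$ when an item of type $i$ is chosen.
- A **measuring** policy also learns $V_i$ at the end of any period in which type $i$ is shown.

A policy is *prior-free* if it depends on neither the prior nor $\delta$. Let $\mathsf{OPT}_K$ be the supremum of $\mathsf{Util}$ over $K$-slot measuring policies, which may depend on both.

A prior is *exchangeable* if the law of $V$ is unchanged by finite permutations of the niche types. This includes i.i.d. niche types with any distribution. It also allows that distribution to vary from user to user.

## 3. Analysis of Exchangeable Niche Types

<u>CHASE: A click-only policy.</u> If choices were noiseless, the platform could keep the last clicked type and fill its other slots with new types. With noise, this rule can eventually discard a good type. Demanding a fixed amount of evidence only postpones the error. Demanding more and more evidence can stall the search on close contests.

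Our policy, CHampion And Screened Entrants (CHASE), keeps a champion type that holds some *credit*. In a duel, a loss by the challenger raises the credit by $1$, and a win lowers it by $d\ge2$. Weak challengers thus make the champion more secure, while close contests use up credit and cannot last long.

---

**Algorithm 1: CHampion And Screened Entrants (CHASE)**

**Input:** integers $d\ge2$, $G\ge1$ and $m\ge1$. Set $\mu=16^d$ and $a=\lceil m/G\rceil$.

**Initialize:** the champion is type $0$ and the credit is $S=1$.

**For** each cycle $s=1,2,\dots$:

1. *Screen, for one period.* Show $\mu m$ items of the champion and $a$ items of each type in batch $s$, namely types $(s-1)G+1,\dots,sG$. If no item from the batch is chosen, end the cycle. Otherwise the chosen type becomes the challenger, with lead $\ell=0$.
2. *Duel, one step per period, until the cycle ends.* Show $\mu m$ items of the champion and $m$ items of the challenger.
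   - If a challenger item is chosen (a *win*), set $\ell\gets\ell+1$ and $S\gets S-d$.
   - Otherwise (a *loss*), set $\ell\gets\ell-1$ and $S\gets S+1$.
   - If $S\le0$, *promote* the challenger to champion, reset $S\gets1$ and end the cycle.
   - If $\ell<0$, *dismiss* the challenger and end the cycle.

---

CHASE uses $\mu m+aG\le(\mu+1)m+G$ slots. Its basic guarantee holds for each individual user and requires no prior. Let $T_s$ be the first period of cycle $s$, let $\mathcal H_s$ be the history before that period, and put $\kappa=2d/(d-1)$.

**Proposition 1 (Analysis of CHASE).** *Fix any $V$ and any period $t$, and take expectations over the user's choices only.*

*(a) For every $s$, $T_s\le1+\kappa(s-1)$ on every sample path.*

*(b) $\mathbb E[1/(1+Z_t)]\le2/(mw_0)$.*

*(c) If type $i$ is in batch $s$, then on the event $\{T_s<t\}$,*
$$\mathbb E\Big[\frac1{1+Z_t}\,\Big|\,\mathcal H_s\Big]\le\frac{4\mu G}{mw_i},\qquad \mathbb E[\ln(1+Z_t)\mid\mathcal H_s]\ge\ln\frac{mw_i\ln(2G)}{8\mu G}.$$

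The proof is in Appendix B. The bounds in (c) do not deteriorate with time, however many other types are screened after type $i$.

<u>Replacing measurement with slots.</u> Our first theorem shows that a single click-only policy matches all measuring policies at once.

**Theorem 1 (Slots Replace Measurement).** *There is an absolute constant $C$ such that, for each $K\ge1$, the following guarantees are attained by CHASE with parameters depending only on $K$. They hold for every exchangeable prior, every $K$-slot measuring policy $\pi$ and every period $t$.*

*(a) With at most $CK^2/\ln(2K)$ slots, $\mathsf{Util}_t(\mathsf{CHASE})\ge\mathsf{Util}_t(\pi)$.*

*(b) With at most $CK^2$ slots, both $\mathsf{Util}_t(\mathsf{CHASE})\ge\mathsf{Util}_t(\pi)$ and $\mathsf{Eng}_t(\mathsf{CHASE})\ge\mathsf{Eng}_t(\pi)$.*

The proof is in Appendix C. Since the comparison holds in each period, it holds for every discount factor. Part (b) gives a non-asymptotic counterpart of the simultaneous guarantee of Besbes et al. (2024): one policy matches the utility of the utility-optimal measuring policy and the engagement of the engagement-optimal one.

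The rate in (a) has a simple explanation. Among $K$ new types, the one that receives the click can fall short of the best by about $\ln K-\ln\ln K$ in expected base utility. Multiplying the number of items shown by $x$ adds about $\ln x$ to utility. The measuring platform can show $K$ items of the best type, so the click-only platform needs about $K\cdot K/\ln K$ items of its champion. The next theorem shows that no other policy avoids this cost.

**Theorem 2 (Both Rates Are Optimal).** *There is an absolute constant $c>0$ such that the following hold for every $K\ge9$.*

*(a) For every $\delta$ with $\delta/(1-\delta)\ge\ln K$, there is a prior with i.i.d. niche types under which every $N$-slot survey policy $\pi$ satisfies*
$$\mathsf{Util}(\pi)\le\ln(1+N)+24,\qquad\text{whereas}\qquad\mathsf{OPT}_K\ge\ln\frac{K^2}{\ln K}-4.$$
*Matching $\mathsf{OPT}_K$ therefore requires $N\ge cK^2/\ln K$.*

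*(b) There are a prior with i.i.d. niche types and a $K$-slot measuring policy whose engagement in period $2$ no survey policy matches with fewer than $cK^2$ slots.*

The proof is in Appendix D. In both examples the valuable types are rare and seldom receive a first click, so a survey of consumed items does not find them.

<u>The price of not measuring.</u> We now give the two platforms the same number of slots. Define
$$\rho(K)=\sup_\pi\ \inf_{\text{prior},\,\delta}\ \frac{\mathsf{Util}(\pi)}{\mathsf{OPT}_K},$$
where $\pi$ ranges over prior-free click-only policies with $K$ slots and the prior ranges over exchangeable priors.

**Theorem 3 (Equal Slates).** *(a) $\rho(1)=0$. (b) $\inf_{K\ge2}\rho(K)>0$. (c) As $K\to\infty$,*
$$\frac12-O\Big(\frac1{\sqrt{\ln K}}\Big)\le\rho(K)\le\frac12+O\Big(\frac{\ln\ln K}{\ln K}\Big).$$
*The lower bound in (c) is attained by a policy whose engagement is at least $1-K^{-1+o(1)}$ in every period. The upper bounds in (a) and (c) hold even if the policy knows the prior and $\delta$, and the one in (c) also holds for survey policies.*

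The proof is in Appendix E. Besbes et al. (2024) attribute cheap exploration to the ability to recommend several items. Parts (a) and (b) show that a second slot is in fact necessary and sufficient for a constant-factor guarantee. A good item and an outstanding item are both clicked almost always when shown alone, so the platform needs a comparison to tell them apart.

## 4. Robustness Under General Priors

Proposition 1 holds for any listing of the types. A platform with prior information can therefore list promising types first. In this section the catalog is finite and the list is padded with the popular type. A repeated entry is treated as a new type.

**Theorem 4 (Independent Types).** *Suppose the base utilities are independent, with arbitrary distributions known to the platform. There is an absolute constant $C$ such that the following hold.*

*(a) For every $\delta$, some click-only policy with $C$ slots has both $\mathsf{Util}$ and $\mathsf{Eng}$ at least as large as those of every one-slot measuring policy.*

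*(b) For every $K$ and $\varepsilon\in(0,1/2)$, some click-only policy with at most $CK^2/\varepsilon^2$ slots has $\mathsf{Util}_t\ge(1-2\varepsilon)\mathsf{Util}_t(\pi)$ for every period $t$ and every $K$-slot measuring policy $\pi$.*

The proof is in Appendix F.

Some restriction on the prior is unavoidable, because one measurement can encode the location of a valuable type. Let $J$ be uniform on $\{2,\dots,n\}$. Set $V_1=J/n$, $V_J=v$, and all other base utilities to $0$. Measuring type $1$ reveals $J$, so $\mathsf{OPT}_1\ge\delta v$.

Given its random seed, an $N$-slot click-only policy has at most $(N+1)^{t-1}$ possible slates in period $t$. The probability that it shows type $J$ in that period thus tends to $0$ as $n\to\infty$. Its utility is then at most $\ln(1+eN)+o(1)$, however large $v$ is.

## 5. Conclusion

We determined the worst-case value of measuring utility in a logit recommendation model with many niche types. Measurement is indispensable for a platform that shows one item at a time. For large slates it is worth a factor of two in utility, or an increase from $K$ to $\Theta(K^2/\ln K)$ slots. Exact ratings of consumed items change neither of the last two figures.

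Our results identify rates and limits, and the constants are large. The proof of Theorem 1 gives $C=10^7$, so CHASE as tuned here is not a practical prescription. We also assume logit choice and fixed preferences. Three questions remain open: (i) the exact value of $\rho(2)$, (ii) the smallest number of slots that matches a one-slot measuring platform, and (iii) the number of slots needed to match a $K$-slot survey platform, which may be far below $K^2/\ln K$.

# Appendix

Appendix A collects consequences of exchangeability. Appendix B proves Proposition 1, and Appendices C–F prove Theorems 1–4. Two helper lemmas are stated where they are used and proved in Appendix G.

## A. Useful Technical Result

**Lemma 1.** *Let the prior be exchangeable, and let $f$ be either $z\mapsto\ln(1+z)$ or $z\mapsto z/(1+z)$.*

*(a) Every $K$-slot measuring policy satisfies $\mathbb Ef(Z_t)\le\mathbb Ef(KM_{Kt})$.*

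*(b) It also satisfies $\mathbb Ef(Z_1)\le\mathbb Ef(Kw_0+w_1+\dots+w_K)$.*

*(c) For every function $g\ge0$ and all $n,n'\ge1$,*
$$\mathbb E\max_{1\le i\le n}g(w_0,w_i)\ge\min\{1,n/n'\}\ \mathbb E\max_{1\le i\le n'}g(w_0,w_i).$$

*Proof.* (a) List the niche types shown by period $t$ in order of first appearance. Extend the list to length $Kt$ with the unused types of lowest index. Each entry is determined by $w_0$, the weights of earlier entries and independent randomness. Given these, the unlisted types remain exchangeable. By induction, $w_0$ and the listed weights have the joint law of $(w_0,\dots,w_{Kt})$. Finally, $Z_t$ is at most $K$ times their maximum.

(b) The first slate is independent of $V$, so we may assume its niche types lie in $\{1,\dots,K\}$. Permuting these types does not change $\mathbb Ef(Z_1)$. The average of $Z_1$ over all such permutations is at most $Kw_0+w_1+\dots+w_K$. The claim follows because $f$ is concave and increasing.

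(c) The case $n\ge n'$ is immediate. If $n<n'$, a uniformly random $n$-subset of $\{1,\dots,n'\}$ contains a given maximizer with probability $n/n'$. By exchangeability, the expected maximum over this subset equals the left-hand side. ∎

## B. Proof of Proposition 1

Put $\theta=1/4$ and $A=\theta^{d-2}/2$. Note that $1+A\theta^S\le9/8$ for all $S\ge1$. The following lemma, proved in Appendix G.1, describes one duel.

**Lemma 2.** *Consider a duel that starts with credit $S\ge1$, in which the challenger wins each step independently with probability $p\in(0,1)$. Let $r=p/(1-p)$, and let $S'$ be the credit afterwards, including any reset. Let $I,I'>0$ satisfy $I'\ge\mu rI$, and define*
$$\Psi=\frac{1+A\theta^S}{I},\qquad\Psi'=\begin{cases}(1+A\theta^{S'})/I&\text{after a dismissal,}\\(1+A\theta)/I'&\text{after a promotion.}\end{cases}$$

*(i) The duel has at most $1+\frac2{d-1}(1+S-S')$ steps.*

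*(ii) $\mathbb E\Psi'\le\Psi$.*

*(iii) $\mathbb E\Psi'\le\frac98\big(\min\{1,1/r\}/I+1/I'\big)$.*

**Part (a).** By Lemma 2(i), a cycle that takes the credit from $S$ to $S'$ lasts at most $\kappa+\frac2{d-1}(S-S')$ periods. This bound also holds for a cycle without a duel. Sum over the first $s-1$ cycles. The credit terms telescope to a nonpositive number, since the credit starts at $1$ and is at least $1$ between cycles.

**A supermartingale.** Let $c_s$ be the champion's weight and $S_s$ the credit at the start of cycle $s$. Define
$$\Psi_s=\frac{1+A\theta^{S_s}}{1+\mu mc_s}.$$
For a challenger of weight $w$, Lemma 2 applies with $I=1+\mu mc_s$, $r=mw/I$ and $I'=1+\mu mw$. A cycle without a duel leaves $\Psi_s$ unchanged. By Lemma 2(ii), $(\Psi_s)$ is therefore a supermartingale with respect to $(\mathcal H_s)$. By Lemma 2(iii),
$$\mathbb E[\Psi_{s+1}\mid\mathcal H_s,\ \text{the challenger has weight }w]\le\frac98\Big(\frac1{mw}+\frac1{\mu mw}\Big)\le\frac2{mw}.\tag{1}$$

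Let $\nu=\min\{s:T_s\ge t\}$. This is a stopping time bounded by $t$. We claim that
$$\frac1{1+Z_t}\le\mu\Psi_\nu.\tag{2}$$
If $T_\nu=t$, then $Z_t\ge\mu mc_\nu$. Otherwise period $t$ belongs to the duel of cycle $\nu-1$. The next champion is one of the two types in that duel, so $Z_t\ge mc_\nu$. In both cases $\mu(1+Z_t)\ge1+\mu mc_\nu\ge1/\Psi_\nu$, which proves (2).

**Part (b).** By (2) and optional stopping, $\mathbb E[1/(1+Z_t)]\le\mu\Psi_1\le2/(mw_0)$.

**Part (c).** Condition on $\mathcal H_s$, with $T_s<t$, so that $\nu\ge s+1$. The screening period has an outcome $j$ for each type $j$ in the batch, and an outcome $\circ$ when no batch item is chosen. Put $y_j=mw_j$ and $y_\circ=1+\mu mc_s$, and let $Y$ be the value of $y$ at the realized outcome.

Given the outcome, the expectation of $\Psi_{s+1}$ is at most $2/Y$. This is (1) for a batch type, and it is immediate for $\circ$. By (2), optional stopping and Jensen's inequality,
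$$\mathbb E\Big[\frac1{1+Z_t}\,\Big|\,\text{outcome}\Big]\le\frac{2\mu}Y,\qquad\mathbb E[\ln(1+Z_t)\mid\text{outcome}]\ge\ln\frac Y{2\mu}.\tag{3}$$

The outcomes have probabilities proportional to $\alpha_jy_j$, where $\alpha_\circ=m/(m+aG)$ and $\alpha_j=a/(m+aG)$ for batch types. These coefficients sum to $1$, and $\alpha_i\ge1/(2G)$ because $m\le aG$. Hence
$$\mathbb E\frac1Y=\frac1{\sum_j\alpha_jy_j}\le\frac{2G}{mw_i}.$$
Together with (3), this gives the first bound.

For the second bound, let $\lambda=\ln(4G/\ln(2G))$. Then $e^\lambda\ge\sqrt{2G}$, so $\lambda\ge\frac12\ln(2G)$ and $\lambda e^\lambda\ge2G\ge1/\alpha_i$. Put $x_j=y_j/y_i$. For every $x>0$ we have $x(\ln(1/x)-\lambda)\le e^{-\lambda-1}$. Since $x_i=1$,
$$\sum_j\alpha_jx_j\Big(\ln\frac1{x_j}-\lambda\Big)\le-\alpha_i\lambda+e^{-\lambda-1}\le0.$$
Dividing by $\sum_j\alpha_jx_j$ gives $\mathbb E\ln(y_i/Y)\le\lambda$. Substituting this into (3) proves the second bound. ∎

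## C. Proof of Theorem 1

Take $d=2$, so that $\mu=256$ and $\kappa=4$. Let $G=8K'$ for an integer $K'\ge K$. Theorem 1 uses $K'=K$, and the general case is needed in Appendix F.

For $t\ge2$, types $1,\dots,K't$ lie in batches $s\le\lceil t/8\rceil$. Proposition 1(a) gives $T_s\le1+(t-1)/2<t$ for these batches. So for fixed $V$, Proposition 1(c) applies to each of these types. Its two bounds also hold for type $0$, by Proposition 1(b) and Jensen's inequality. They therefore hold with $w_i$ replaced by $M_{K't}$.

**Part (b).** Take $m=8\mu KG$, so that CHASE uses $O(KK')$ slots. For $t\ge2$ the no-click probability is at most $1/(2KM_{K't})$. Since $KM_{K't}\ge1$, this and Jensen's inequality give
$$\mathbb E\Big[\frac1{1+Z_t}\,\Big|\,V\Big]\le\frac1{1+KM_{K't}},\qquad\mathbb E[\ln(1+Z_t)\mid V]\ge\ln(1+KM_{K't}).\tag{4}$$
These inequalities also hold for $t=1$, because the first slate has at least $K$ items of each of the types $0,\dots,K'$. Now set $K'=K$ and apply Lemma 1(a).

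**Part (a).** Take $K'=K$ and $m=\lceil16\mu KG/\ln(2G)\rceil$, so that CHASE uses $O(K^2/\ln(2K))$ slots. For $t\ge2$,
$$\mathbb E[\ln(1+Z_t)\mid V]\ge\ln(2KM_{Kt})\ge\ln(1+KM_{Kt}),$$
and Lemma 1(a) applies. For $t=1$ we have $Z_1\ge Kw_0+w_1+\dots+w_K$, and Lemma 1(b) applies. ∎

## D. Proof of Theorem 2

Both parts use the following lemma, proved in Appendix G.2. Its first bound does not depend on the size of the slate.

**Lemma 3.** *Let $w_0=1$, and let the niche weights be i.i.d. copies of a bounded random variable $w\ge1$. Fix an $N$-slot survey policy, and let $\mathcal C_t$ be the set of niche types chosen before period $t$.*

*(i) For every nondecreasing $f\ge0$, $\ \mathbb E\sum_{i\in\mathcal C_t}f(w_i)\le(t-1)\,\mathbb E[wf(w)]$.*

*(ii) There is a random variable $R_t\ge1$ with $\mathbb ER_t\le\mathbb Ew$ and $Z_t\le NR_t\prod_{i\in\mathcal C_t}w_i$.*

In both priors below, $w_0=1$ and $w$ takes values in $[1,\Lambda]$. We specify $\bar F(x)=\mathbb P(w>x)$ for $1\le x<\Lambda$.

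**Part (a).** Let $h=\delta/(1-\delta)$, $k=\lfloor K/2\rfloor$ and $\Lambda=K/\ln K$. Set
$$\bar F(x)=\frac{\sqrt{\Lambda/x}}{hk}.$$
This is at most $1$, because $\sqrt\Lambda\le k$ and $h\ge1$. We have
$$\mathbb E[w\ln w]=\int_1^\Lambda(1+\ln x)\bar F(x)\,dx\le2\ln K\cdot\frac{2\Lambda}{hk}\le\frac{12}h.$$
Also $\mathbb E\ln R_t\le\mathbb Ew-1\le\mathbb E[w\ln w]$. Lemma 3 with $f=\ln$ now gives
$$\mathsf{Util}_t(\pi)\le\ln(1+N)+12t/h.$$
The discounted average of $t$ is $1+h\le2h$, so $\mathsf{Util}(\pi)\le\ln(1+N)+24$.

Consider the measuring policy that in each period shows $k$ new types and $K-k$ items of the best type found so far, starting with type $0$. It has $\mathsf{Util}_t\ge\ln(K/2)+\mathbb E\ln M_{k(t-1)}$. For $1\le x<\Lambda$, the inequality $(1-\bar F)^k\le1/(1+k\bar F)$ gives
$$(1-\delta)\sum_t\delta^{t-1}\,\mathbb P(M_{k(t-1)}\le x)=\frac1{1+h\big(1-(1-\bar F(x))^k\big)}\le\frac1{hk\bar F(x)}+\frac1h=\sqrt{\frac x\Lambda}+\frac1h.$$
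Since $\mathbb E\ln M_n=\int_1^\Lambda\mathbb P(M_n>x)\,dx/x$ and $h\ge\ln\Lambda$,
$$\mathsf{OPT}_K\ge\ln\frac K2+\ln\Lambda-2-\frac{\ln\Lambda}h\ge\ln\frac{K^2}{\ln K}-4.$$

**Part (b).** Let $\Lambda=K/8$ and $\bar F(x)=\sqrt{\Lambda/x}/K$. Then
$$\mathbb E[w\mathbf 1\{w>1\}]=\bar F(1)+\int_1^\Lambda\bar F(x)\,dx\le\frac{2\Lambda}K=\frac14.$$
By Lemma 3(i), the set $\mathcal C_2$ contains a type of weight above $1$ with probability at most $1/4$. By Markov's inequality applied to $R_2-1$, we have $\mathbb P(R_2>2)\le1/4$. So $Z_2\le2N$ with probability at least $1/2$. Every survey policy therefore has $1-\mathsf{Eng}_2\ge1/(2+4N)$.

A measuring policy can show $K$ niche types in period $1$ and $K$ items of the best one in period $2$. Its no-click probability in period $2$ is at most
$$\frac1K\,\mathbb E\frac1{M_K}\le\frac1K\Big(\frac1\Lambda+\int_1^\Lambda e^{-\sqrt{\Lambda/x}}\,\frac{dx}{x^2}\Big)\le\frac3{K\Lambda}=\frac{24}{K^2}.$$
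Matching it requires $2+4N\ge K^2/24$. ∎

## E. Proof of Theorem 3

**Part (a).** Fix $p\in(0,1)$ and $v>0$, and let $\delta=1-p$. Let $V_0=0$. Let the niche base utilities be i.i.d., equal to $v/p$ with probability $p$ and to $v$ otherwise. A measuring policy can try new types until it finds a high one and then keep it. The discounted probability that it shows a high type is $1/(2-p)$, so $\mathsf{OPT}_1\ge v/(2p)$.

Now take any one-slot click-only policy. Couple its run with a run on a fictitious user who clicks every niche item and responds to popular items as the real user does. The items shown to the fictitious user are independent of $V$. Evaluated at the true $V$, they give expected utility at most $1+2v$ per period.

The two runs differ before period $t$ with probability at most $te^{-v}$, and $\ln(1+Z_t)\le1+v/p$ always. Hence
$$\mathsf{Util}\le1+2v+(1+v/p)\,e^{-v}/p.$$
As $v\to\infty$, the resulting bound on $\mathsf{Util}/\mathsf{OPT}_1$ tends to $4p$. Now let $p\to0$.

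**Part (c).** The upper bound is Theorem 2(a) with $N=K$. For the lower bound, let $K$ be large, put $L=\ln K$, and run CHASE with
$$d=\lceil\sqrt L\rceil,\qquad m=\lfloor K/(\mu L)\rfloor,\qquad G=K-\mu m.$$
Here $\mu=K^{o(1)}$, so $K/(2\mu L)\le m\le G$. Thus $a=1$ and CHASE uses $K$ slots. By Proposition 1(b), its no-click probability is at most $2/m=K^{-1+o(1)}$.

Define
$$\gamma=\frac G{\kappa K},\qquad\Delta=\ln(16\mu^2L),\qquad b=\ln(Kw_0),\qquad n_t=G\lceil t/\kappa\rceil.$$
Then $1/2-O(1/\sqrt L)\le\gamma\le1/2$ and $\Delta=O(\sqrt L)$. Also $b\ge L$ and $n_t\ge\gamma Kt$.

Fix $V$ and a type $1\le i\le n_t$, lying in batch $s$. By Proposition 1(a), $T_s<t+1$, so $T_s\le t$. If $T_s=t$, then $Z_t\ge w_i$. If $T_s<t$, Proposition 1(c) applies. In both cases the conditional expected utility in period $t$ is at least $\ln w_i-\Delta$. By Proposition 1(b) and Jensen's inequality, expected utility is also at least $\ln(mw_0/2)\ge b-\Delta$. Therefore
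$$\mathbb E[\ln(1+Z_t)\mid V]\ge b+(\ln M_{n_t}-b)^+-\Delta.$$
Apply Lemma 1(c) with $g(w_0,w_i)=(\ln w_i-b)^+$, and then use $2\gamma\le1$ and $b\ge L$:
$$\mathsf{Util}_t\ge\gamma\,\mathbb E\big[2b+(\ln M_{Kt}-b)^+\big]-\Delta\ge\gamma\,\mathbb E\ln(KM_{Kt})-\Delta.$$
Since $1+KM_{Kt}\le2KM_{Kt}$, Lemma 1(a) yields $\mathsf{Util}\ge\gamma\,\mathsf{OPT}_K-\Delta-1$. Showing $K$ popular items gives $\mathsf{OPT}_K\ge L$. Hence
$$\rho(K)\ge\gamma-\frac{\Delta+1}L=\frac12-O\Big(\frac1{\sqrt L}\Big).$$

**Part (b).** By part (c), it suffices to show that $\rho(K)>0$ for each fixed $K\ge2$. We use a two-slot variant of CHASE with $d=2$ and $\mu=256$. There is no screening, and types $1,2,\dots$ challenge in turn. One step of a duel consists of $\mu$ periods, each showing one champion item and one challenger item. The challenger wins the step if it is chosen in all $\mu$ periods.

Let the champion and challenger have weights $c$ and $w$. Put $I=1+c$, $I'=1+w$ and $x=w/I$. The odds $r$ of a win satisfy
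$$1/r=(1+1/x)^\mu-1\ge\mu/x.$$
Thus $I'\ge\mu rI$, and Lemma 2 applies with $\Psi=(1+A\theta^S)/(1+c)$. Moreover $\min\{1,1/r\}\le2\mu/x$. This is clear if $x\le\mu$, and otherwise it follows from $1/r\le e^{\mu/x}-1$. By Lemma 2(iii), the expectation of $\Psi$ after the duel of type $i$ is at most $3\mu/w_i$. The initial value of $\Psi$ is at most $3\mu/w_0$.

By Lemma 2(i), the first $j$ duels take at most $3\mu j$ periods. So every type $i\le\lceil t/(3\mu)\rceil$ has begun its duel by period $t$. Also, $1/(1+Z_t)$ is at most the value of $\Psi$ at the end of the duel that contains period $t$. Optional stopping, Jensen's inequality and Lemma 1(c) with $g=\ln\max\{w_0,w_i\}$ give
$$\mathsf{Util}_t\ge\mathbb E\ln M_{\lceil t/(3\mu)\rceil}-\ln(3\mu)\ge\frac{\mathbb E\ln M_{Kt}}{3\mu K}-\ln(3\mu).$$
By Lemma 1(a),
$$\mathsf{Util}\ge\frac{\mathsf{OPT}_K-\ln(2K)}{3\mu K}-\ln(3\mu)\ge\frac{\mathsf{OPT}_K}{3\mu K}-7.$$
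Run this policy with probability $1/12$. Otherwise always show a popular item, which gives utility at least $\ln2$. Since $11\ln2>7$, the mixture obtains at least $\mathsf{OPT}_K/(36\mu K)$. ∎

## F. Proof of Theorem 4

Inequalities (4) hold for each fixed $V$ and any listing of the types. In this appendix, $M_n$ is the largest weight among type $0$ and the first $n$ entries of the list.

**Part (a).** For either objective, a one-slot measuring platform faces a discounted bandit with finitely many independent arms. Each arm reveals its weight when first played and does not change afterwards. By the index theorem (Gittins 1979; see Weitzman 1979 for arms of this form), it is optimal always to play an arm of largest index, where an arm's index depends only on its own state.

The indices of unplayed arms are deterministic. Breaking ties by label, we obtain an optimal policy that tries new types in a fixed order. By period $t$ it has shown only types among the first $t$ in that order.

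Interleave the order for utility with the order for engagement. Both optimal policies then have $Z_t\le M_{2t}$. Run CHASE on the interleaved list, and apply (4) with $K=1$ and $K'=2$.

**Part (b).** Let $X_i=\ln(1+Kw_i)$. List the types greedily, each time adding one that most increases the expected maximum of the listed $X_i$. The maximum over an empty list is $0$. Run CHASE on this list with $K'=\lceil K/\varepsilon^2\rceil$.

Fix $t$ and put $n=K't$. Let $Y$ be the largest $X_i$ among the first $n$ entries, and let $u=\mathbb EY$. By (4), $\mathsf{Util}_t(\mathsf{CHASE})\ge u$.

Call a type *late* if it is not among the first $n$ entries. For a late type $i$, each of the first $n$ greedy increments is at least $\mathbb E(X_i-Y)^+$. These increments sum to $u$, so $\mathbb E(X_i-Y)^+\le u/n$.

Choose $y\ge0$ with $\mathbb P(Y<y)\le\varepsilon\le\mathbb P(Y\le y)$. By independence, every late type satisfies $\mathbb E(X_i-y)^+\le u/(n\varepsilon)$. Also $u\ge(1-\varepsilon)y$, so
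$$\mathbb E\max\{Y,y\}\le u+\varepsilon y\le\frac u{1-\varepsilon}.$$

For any $K$-slot measuring policy $\pi$,
$$\ln(1+Z_t)\le\max\{Y,y\}+\sum_{i\text{ late}}\mathbf 1\{i\text{ is shown by period }t\}\,(X_i-y)^+.$$
The policy's run does not depend on $w_i$ until type $i$ is first shown. Each indicator is therefore independent of the corresponding $X_i$. At most $Kt$ of the indicators equal $1$. Taking expectations,
$$\mathsf{Util}_t(\pi)\le\frac u{1-\varepsilon}+\frac{Ktu}{n\varepsilon}\le u\Big(\frac1{1-\varepsilon}+\varepsilon\Big)\le\frac u{1-2\varepsilon}.\qquad∎$$

## G. Proof of Helper Lemmas

### G.1. Proof of Lemma 2

**Part (i).** While the duel is running, the challenger has no more losses than wins. After $k$ wins the credit is thus at most $S-(d-1)k$, so the duel terminates.

A dismissal after $k$ wins takes $2k+1$ steps and leaves $S'=S+1-(d-1)k$. The bound then holds with equality.

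A promotion at the $k$-th win takes at most $2k-1$ steps. Before the last step the credit was at least $1$, so $(d-1)(k-1)\le S-1=S-S'$. The bound follows.

**Part (ii).** Let $Q$ be the probability of promotion, let $D=\mathbb E[\theta^{S'}\mathbf 1\{\text{dismissal}\}]$, and let $B=1+A\theta\le9/8$. Since $I'\ge\mu rI$,
$$I\,\mathbb E\Psi'\le1-Q+AD+\frac{QB}{\mu r}.$$
It therefore suffices to prove
$$AD+Q\Big(\frac B{\mu r}-1\Big)\le A\theta^S.\tag{5}$$

Let $u_k$ be the probability that the duel is still running after $2k$ steps, with lead $0$. On this event the credit is $\sigma_k=S-(d-1)k\ge1$. A dismissal is exactly a loss from one of these states, so
$$D\le\sum_{k\ge0}u_k\,\theta^{\sigma_k+1}.\tag{6}$$

*Case 1: $p>\theta^d$.* From the $k$-th of these states, $\lceil\sigma_k/d\rceil$ consecutive wins cause a promotion. The resulting events are disjoint, because $2k$ is the last time at which the lead is $0$. Since $d\lceil\sigma_k/d\rceil\le\sigma_k+d-1$, inequality (6) gives
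$$Q\ge\sum_ku_k\,p^{\lceil\sigma_k/d\rceil}\ge\sum_ku_k\,\theta^{\sigma_k+d-1}\ge\theta^{d-2}D=2AD.$$
Also $\mu r>\mu\theta^d=4^d$, so $B/(\mu r)\le1/2$. The left-hand side of (5) is thus at most $AD-Q/2\le0$.

*Case 2: $p\le\theta^d$.* The number of nonnegative walks of length $2k$ from $0$ to $0$ is the Catalan number $\mathrm{Cat}_k$. Hence $u_k\le\mathrm{Cat}_k\,\theta^{dk}$. Using $\sum_k\mathrm{Cat}_k4^{-k}=2$ in (6),
$$D\le\theta^{S+1}\sum_k\mathrm{Cat}_k\,\theta^k=\frac{\theta^S}2.$$
If $B\le\mu r$, this already proves (5).

Otherwise $p<r<B/\mu\le\theta^d/2$, and so $p\theta^{-d}+(1-p)\theta\le1$. It follows that $\theta^{\text{credit}}$ is a supermartingale during the duel, before any reset. Promotion requires a win in the first step, after which the credit is $S-d$. At promotion, $\theta^{\text{credit}}\ge1$. Optional stopping gives $Q\le p\,\theta^{S-d}$. Since $p\le r$ and $B/\mu\le4/\mu=A\theta^d/2$,
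$$\frac{QB}{\mu r}\le\frac B\mu\,\theta^{S-d}\le\frac{A\theta^S}2.$$
Adding $AD\le A\theta^S/2$ proves (5).

**Part (iii).** Dismissal requires the lead to reach $-1$. By the gambler's ruin formula, this has probability at most $\min\{1,1/r\}$. Both numerators in the definition of $\Psi'$ are at most $9/8$. ∎

### G.2. Proof of Lemma 3

Condition on the policy's random seed and on its observations before period $t$. These determine the slate in period $t$ and the weights of the types in $\mathcal C_t$.

The likelihood of the choice in an earlier period $\tau$ is a known number divided by $1+Z_\tau$. The remaining weights therefore have a posterior density, relative to their product prior, proportional to $\prod_{\tau<t}(1+Z_\tau)^{-1}$. This is nonincreasing in each weight.

For a niche type $i\notin\mathcal C_t$, integrating out the other weights leaves a nonincreasing density for $w_i$ relative to its prior. By Chebyshev's association inequality,
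$$\mathbb E[g(w_i)\mid\text{history}]\le\mathbb Eg(w)\quad\text{for every nondecreasing }g.\tag{7}$$

Suppose the slate has $n\ge1$ items, of which $n_i$ have type $i$. All weights are at least $1$, so $Z_t\ge n$. Given $V$, type $i$ is thus chosen with probability at most $n_iw_i/n$. Apply (7) with $g(x)=xf(x)$. The conditional expected increase of $\sum_{i\in\mathcal C_t}f(w_i)$ in this period is at most
$$\sum_{i\ge1,\ i\notin\mathcal C_t}\frac{n_i}n\,\mathbb E[wf(w)]\le\mathbb E[wf(w)].$$
Summing over periods proves (i).

For (ii), let $\tilde w_i=w_i$ for niche types outside $\mathcal C_t$, and let $\tilde w_i=1$ for all other types. Put $R_t=\sum_in_i\tilde w_i/n$, or $R_t=1$ if the slate is empty. Then $R_t\ge1$, and $\mathbb ER_t\le\mathbb Ew$ by (7). Every type satisfies $w_i\le\tilde w_i\prod_{j\in\mathcal C_t}w_j$. Summing over the $n\le N$ items in the slate gives the bound on $Z_t$. ∎
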